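\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\slot}{\operatorname{slot}}
\newcommand{\Add}{\textup{\textsc{Add}}}
\newcommand{\Get}{\textup{\textsc{Get}}}

\title{Autoregressive Generation and Random-Access Time\\ in Truly Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer that generates $n$ tokens keeps a key-value (KV) cache whose size is linear in $n$. Haris and Onak showed that linear space is unavoidable when an adversary supplies the embeddings. During generation, however, the model supplies its own embeddings. Does the barrier survive?
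We show that it does not. Given read-only access to the weights and the prompt, the $n$ tokens that any Transformer of polylogarithmic depth, dimension and precision produces under greedy or seeded decoding can be printed exactly in $\widetilde{O}(n^{2/3})$ space. The algorithm assumes nothing about the embeddings and never reads its own output. Its running time is exponential in its space.
The result holds for every process that extends a sequence by a small-space rule, however adaptively the rule reads the past. In particular, $t$ steps of a word RAM can be simulated in $O(t^{2/3})$ words of space. Earlier simulations of random-access time saved only logarithmic factors, and a polynomial saving was left open by Williams's square-root simulation of multitape Turing machines.
Our proof combines the interpolation method of Cook and Mertz with plain recursion, using a polynomial whose evaluation space is governed by the length of its output.
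Finally, we obtain unconditional lower bounds of $m^{3/2}/\operatorname{polylog} m$ on chain-of-thought length and on RAM time for a linear-space problem with inputs of length $m$.
\end{abstract}

\section{Introduction}
A Transformer \citep{vaswani} writes its output one token at a time, and attention lets each new token depend on all earlier ones. The standard implementation therefore stores a key and a value for every position and layer. This store, the \emph{KV cache}, grows with every generated token. For a reasoning model, which may follow a short prompt with a very long chain of thought, nearly all of it describes text that the model wrote itself.

\citet{haris} asked whether tokens can be generated in sublinear space without structural assumptions on the embeddings. They modeled the task as a streaming problem, in which query, key and value vectors arrive from outside and are seen once. By a reduction from \textsc{Index}, they proved that $\Omega(nd)$ bits are needed in dimension $d=\Omega(\log n)$.

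That reduction needs an adversary who places fresh information in every token. A model that is generating has no such adversary, because its stream is determined by the weights, the prompt and the sampling seed. Still, it is not clear how to use this fact. A forgotten token can be recomputed, but only from all the tokens before it, and the resulting recursion has depth $n$. So the original question remains for generation itself:
\begin{center}
\textit{Can a Transformer with unrestricted, high-dimensional attention generate $n$ tokens\\ in polynomially less space than it takes to write them down?}
\end{center}

We prove that it can. Attention is powerful enough to simulate random-access memory \citep{li}, so a positive answer requires a new simulation of random-access time in small space, and we give one. The algorithm is far too slow for practical use. It shows that no argument about space alone can prove a linear barrier for generation, and it yields new lower bounds on time and on the length of reasoning.

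\subsection{Related Work}
\paragraph{KV Cache Compression}
Sublinear-space approximations of attention are known for clustered keys \citep{zandieh} and for keys and queries of bounded norm \citep{kochetkova,liberty,chen}. The last two works also give nearly matching lower bounds. All of these results concern a stream supplied from outside. Alternatively, one can store the tokens and recompute the cache from them \citep{peng,merrill,qasim}. This is exact and needs no assumptions, but its space is still linear in $n$.

\paragraph{Time Versus Space}
\citet{hpv} simulated time $t$ on a multitape Turing machine in space $O(t/\log t)$. Logarithmic savings for random-access and pointer machines followed \citep{pr,hlmw}. \citet{williams} improved the multitape bound to $O(\sqrt{t\log t})$ by a reduction to the tree evaluation algorithm of \citet{cookmertz}, and \citet{shalunov} obtained the same bound for circuits of size $t$. These proofs divide the computation into pieces whose inputs are short and come from locations that are fixed or can be guessed. Williams asked whether his simulation extends to random-access models, where this locality is absent. To our knowledge, no bound of the form $t^{1-\varepsilon}$ was known for them. Applying the square-root simulations directly does not help in our setting either: $n$ steps of full attention take at least $n^2$ operations, and the square root of this is linear.

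\paragraph{Lower Bounds for Chain of Thought}
\citet{merrill} showed that $n$ steps of chain of thought on a prompt of length $m$ can be simulated in space $O(n+\log m)$. For problems in linear space, this gives at most a linear lower bound on $n$. Linear lower bounds for concrete problems are known in restricted models of attention \citep{amiri,tomlinson}, and \citet{le} study hierarchy theorems for chain of thought.

\subsection{Our Contributions and Results}
Our algorithms are deterministic Turing machines with a read-only input and a \emph{write-only} output. All writable working memory counts as space. A word has $w$ bits, enough for one activation, token or index. Section~\ref{sec:prelims} gives the full model.

\begin{theorem}\label{thm:transformer}
Consider a Transformer with $L$ layers and dimension $d$ that generates $n$ tokens from a prompt of length $m$, and let $N=m+n$. Given read-only access to the weights and the prompt, these $n$ tokens can be printed exactly and in order using
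\begin{align}\label{eq:main}
O\Big(L^{1/3}n^{2/3}+L\sqrt{nd\log N}+Ld\Big)
\end{align}
words of space.
\end{theorem}

For constant depth, this is $O(n^{2/3})$ words for every $d\le n^{1/3}/\log N$. The theorem thus covers the high-dimensional regime of \citet{haris}, with attention as sharp or as dense as the model likes.

Theorem~\ref{thm:transformer} follows from a result about arbitrary sequences in which each entry is computed from the earlier ones in small space (Theorem~\ref{thm:generator}). The log of a RAM's memory writes is such a sequence, which gives a polynomial saving for random-access machines.

\begin{theorem}\label{thm:ram}
A deterministic word RAM computation of $t$ steps can be simulated in $O(t^{2/3})$ words of space. More generally, a computation of $T\ge2$ steps, of which at most $t\ge1$ write to memory, can be simulated in $O(t^{2/3}+\sqrt{t\log T})$ words.
\end{theorem}

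Diagonalization turns these simulations into lower bounds for \textsc{In-Place Acceptance}, a standard linear-space problem defined in Section~\ref{sec:lower}. The weights below may depend arbitrarily on $m$.

\begin{theorem}\label{thm:lower}
The following hold for \textsc{In-Place Acceptance} on inputs of length $m$, for all large $m$.
\begin{enumerate}
\item[(a)] Every Transformer that solves it with $L,w\le\operatorname{polylog} m$, dimension $d\le\sqrt m$ and a description of $o(m)$ bits generates at least $m^{3/2}/\operatorname{polylog} m$ tokens on some prompt.
\item[(b)] Every deterministic word RAM that solves it with $w=\Theta(\log m)$ takes $\Omega\big((m/\log m)^{3/2}\big)$ steps on some input.
\end{enumerate}
\end{theorem}

The proof cuts the sequence into $S$ stages of $H$ words each, where every stage depends on all earlier ones. Plain recursion needs a stack frame of $H$ words per stage. The method of \citet{cookmertz} has tiny frames, but needs a register of $H$ words for each stage that is read. Either way the cost is $SH$, the length of the whole sequence. We group the stages into $\sqrt S$ blocks, and use the Cook--Mertz method within a block and plain recursion between blocks. All blocks share the same $\sqrt S$ registers, and the stack holds at most one large frame per block. The cost becomes $O(S+\sqrt S\,H)$, which is $O((SH)^{2/3})$ when $S=H^2$.

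This requires expressing a stage as a low-degree polynomial that can be evaluated in $O(H)$ words. Cook and Mertz use the multilinear extension, which is evaluated by enumerating all possible inputs. Here that would cancel the entire saving. We use a polynomial that enumerates the possible \emph{outputs} of the stage and checks each one.

\section{Preliminaries}\label{sec:prelims}
Logarithms are in base $2$. We write $\pi$ for the read-only input, which includes all numerical parameters.

\subsection{Transformers and Token Generation}
The tokens $u_1,\dots,u_m$ form the prompt, and $u_{m+1},\dots,u_N$ are generated. Position $i$ has hidden states $e_i^0,\dots,e_i^L$ of $d$ words each, starting from $e_i^0=\operatorname{Emb}(u_i,i)$. Layer $\ell$ computes
\begin{align}
(q_i,k_i,v_i)=\operatorname{Proj}_\ell(e_i^{\ell-1},i),\qquad
e_i^\ell=\operatorname{FF}_\ell\Bigg(e_i^{\ell-1},\ \frac{\sum_{j\le i}\exp(q_i^\top k_j)\,v_j}{\sum_{j\le i}\exp(q_i^\top k_j)}\Bigg).
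\end{align}
With several heads, the fraction is formed for each head and $d$ is the total dimension. For $i\ge m$, the next token is $u_{i+1}=\operatorname{Dec}(e_i^L,i)$.

Arithmetic has finite precision. The fraction is computed by a constant number of sweeps over $j=1,\dots,i$ that update $O(d)$ words of accumulators. We require only that these updates and the position-wise maps $\operatorname{Emb},\operatorname{Proj},\operatorname{FF},\operatorname{Dec}$ are computed by a fixed deterministic program in $O(d)$ words, with the weights in $\pi$. Our constants depend on this program. The definition covers floating-point rounding, normalization, rotary embeddings, attention masks and the usual feed-forward networks. The map $\operatorname{Dec}$ may be greedy, or it may sample using numbers that it computes from $i$ and a seed in $\pi$. We assume that $N$, $L$, $d$, $|\pi|$ and the vocabulary size are at most $2^w$. A model of lower precision is covered by padding its numbers.

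The following recomputation argument is well known \citep{peng,merrill}.

\begin{lemma}\label{lem:nexttoken}
There is a constant $C$ such that, for $m\le i<N$, the token $u_{i+1}$ can be computed in $O(Ld)$ words with at most $(CN)^L$ lookups of earlier tokens.
\end{lemma}
\begin{proof}
Compute $e_j^\ell$ recursively. For $\ell=0$ this takes one lookup. For $\ell\ge1$, compute and keep $e_j^{\ell-1}$. Then run the sweeps, obtaining each key and value from a fresh call at level $\ell-1$. Each level holds $O(d)$ words and makes at most $CN$ calls. The arithmetic is the same as in the cached computation, so the results are identical.
\end{proof}

\subsection{Generators}
\begin{definition}\label{def:generator}
Let $M,D\ge1$ and $r\ge2$, and let $\omega$ be a word size with $M,D,r,|\pi|\le2^\omega$. Put $W=\{0,\dots,2^\omega-1\}$ and $\X=W^D$. An \emph{$(M,D,r)$-generator} consists of maps
\[
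\addr(t,c)\in\{0,\dots,t-1\},\qquad \nxt(t,c,a)\in\X,\qquad \out(c)\in\X
\qquad(t\in[M],\ c,a\in\X),
\]
computed from $\pi$ by a fixed program in $O(D)$ words. It defines \emph{records} $x_0=0,x_1,\dots,x_M\in\X$ as follows. To obtain $x_t$, start from the state $c=0$, repeat
\begin{align}\label{eq:step}
c\gets\nxt\big(t,c,x_{\addr(t,c)}\big)
\end{align}
$r$ times, and set $x_t=\out(c)$.
\end{definition}

Any program that computes $x_t$ from $t$ and $\pi$ in $O(D)$ words, with fewer than $r$ adaptive lookups of earlier records, has this form once $D$ is increased by a constant factor. The state $c$ is a snapshot of the program. Appendix~\ref{appx:programs} gives the routine details.

\subsection{Interpolation on a Line}
We use the identity behind the algorithm of \citet{cookmertz}. It evaluates a polynomial at $y$ even when $y$ is only available added on top of unrelated memory contents $\tau$. Computing on memory that is already in use goes back to \citet{benor} and \citet{buhrman}.

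\begin{lemma}\label{lem:line}
Let $p$ be prime and let $G$ be a polynomial map over $\F_p$ of total degree less than $p-1$. For all points $y$ and $\tau$,
\begin{align}
G(y)=-\sum_{\lambda=1}^{p-1}G\big(\lambda^{-1}(\tau+\lambda y)\big).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{appx:line}.
\end{proof}

\section{Sublinear Space for Token Generation is Possible}\label{sec:main}
We first prove the result for generators and then apply it to Transformers.

\begin{theorem}\label{thm:generator}
The records of an $(M,D,r)$-generator can be printed in order using
\[
O\Big((MD)^{2/3}+D\sqrt{M\log r}\Big)
\]
words of $\omega$ bits.
\end{theorem}

\paragraph{Stages and blocks}
Fix an integer $h$ with $\log r\le h\le M$, to be chosen later. Let $S=\lceil M/h\rceil$ and $g=\lceil\sqrt S\,\rceil$. Extend the generator to $Sh$ records by setting $\addr=0$ and $\nxt=0$ for $t>M$. \emph{Stage} $k\in[S]$ is the vector
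\[
y_k=(x_{(k-1)h+1},\dots,x_{kh})\in W^{hD}.
\]
Divide the stages into consecutive \emph{blocks} of $g$ stages, the last of which may be shorter. There are at most $g$ blocks. Let $\slot(k)\in[g]$ be the position of stage $k$ in its block.

Choose a prime $p$ with $2^{4\omega+1}<p<2^{4\omega+2}$, and let $\F=\F_p$. Such a prime exists by Bertrand's postulate, and trial division finds one in $O(1)$ words. We regard $W$ as a subset of $\F$. Field elements and field operations take $O(1)$ words.

\subsection{A polynomial for one stage}
The next lemma uses arithmetization in the style of \citet{lfkn} and the halving recursion of \citet{savitch}. Its space bound does not grow with the number of variables.

\begin{lemma}\label{lem:poly}
For each $k\in[S]$ there is a polynomial map $G_k:\F^{(k-1)hD}\to\F^{hD}$ such that:
\begin{enumerate}
\item[(i)] $G_k(y_1,\dots,y_{k-1})=y_k$.
\item[(ii)] $G_k$ has total degree less than $p-1$.
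\item[(iii)] Given $k$ and $\pi$, a fixed program evaluates $G_k$ at any point in $O(hD)$ words, accessing the point only through lookups of single coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\in\X$ and a vector $Z$ of $D$ variables, let
\[
\delta_a(Z)=\prod_{i=1}^D\ \prod_{b\in W\setminus\{a_i\}}\frac{Z_i-b}{a_i-b}.
\]
This polynomial has degree less than $D2^\omega$. On $\X$ it is the indicator of $a$.

Let $X_1,X_2,\dots$ be vectors of $D$ variables each, and let $X_0$ be the constant $0$. For each $t$, define a matrix $A_t$ with rows and columns indexed by $\X$, and a polynomial $P_{t,z}$ for each $z\in\X$:
\begin{align}
A_t[c,c']&=\sum_{a\in\X:\ \nxt(t,c,a)=c'}\delta_a\big(X_{\addr(t,c)}\big),\label{eq:A}\\
P_{t,z}(X_1,\dots,X_{t-1})&=\sum_{c\in\X:\ \out(c)=z}A_t^{\,r}[0,c].\label{eq:P}
\end{align}
When all $X_i$ lie in $\X$, the matrix $A_t$ is the $0/1$ transition matrix of the update~\eqref{eq:step} on the history $X_1,\dots,X_{t-1}$. So $P_{t,z}$ equals $1$ if the generator appends $z$ to this history, and $0$ otherwise. With $t_0=(k-1)h$, define
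\begin{align}\label{eq:G}
G_k(X_1,\dots,X_{t_0})=\sum_{(z_1,\dots,z_h)\in\X^h}(z_1,\dots,z_h)\cdot\prod_{i=1}^hP_{t_0+i,\,z_i}(X_1,\dots,X_{t_0},z_1,\dots,z_{i-1}).
\end{align}

For (i), substitute the true records. If $(z_1,\dots,z_h)=y_k$, every factor is $1$. Otherwise the factor at the first $i$ with $z_i\ne x_{t_0+i}$ is $0$.

For (ii), the $z_i$ are constants in each summand, so the degree is less than $h\cdot r\cdot D2^\omega\le2^{4\omega}<p-1$.

For (iii), the loop over $(z_1,\dots,z_h)$ and the running sum in~\eqref{eq:G} take $O(hD)$ words. The product in~\eqref{eq:G} and the sum in~\eqref{eq:P} take $O(D)$ more. Entries of matrix powers are computed recursively from
\[
A_t^{\,j}[c,c']=\sum_{c''\in\X}A_t^{\lfloor j/2\rfloor}[c,c'']\cdot A_t^{\lceil j/2\rceil}[c'',c']\qquad(j\ge2).
\]
This recursion has depth $\lceil\log r\rceil$, and each level holds three states, an exponent and two field elements. At the bottom,~\eqref{eq:A} is evaluated in $O(D)$ words by looping over $a$. The record that it reads is either $0$, one of the stored $z_i$, or a part of the point, which is looked up. The total is $O(hD+D\log r)=O(hD)$ words.
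\end{proof}

\subsection{The algorithm}
The algorithm has $g$ global registers $R_1,\dots,R_g\in\F^{hD}$, shared by all blocks. It consists of two mutually recursive procedures, shown in Algorithm~\ref{alg:main}. The call $\Add(k)$ adds the stages of the block of $k$, up to and including stage $k$, onto whatever the registers hold. The call $\Get(k,i)$ returns coordinate $i$ of $y_k$.

\begin{algorithm}[ht]
\caption{Generation in Sublinear Space (register arithmetic is in $\F$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Procedure} $\Add(k)$:
\STATE $j\gets\slot(k)$ and $o\gets k-j$. \quad (Stages $1,\dots,o$ lie in earlier blocks.)
\FOR{$\lambda=1$ to $p+1$}
  \STATE If $j>1$, call $\Add(k-1)$.\label{line:rec}
  \IF{$\lambda\le p-1$}
    \STATE $U\gets G_k(y_1,\dots,y_o,\ \lambda^{-1}R_1,\dots,\lambda^{-1}R_{j-1})$, evaluated by Lemma~\ref{lem:poly}.\\ Serve each lookup into $y_1,\dots,y_o$ by a fresh call to $\Get$, and all others from the registers.\label{line:eval}
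    \STATE $R_j\gets R_j-U$. Release $U$ and the workspace of the evaluation.\label{line:sub}
  \ENDIF
\ENDFOR
\vspace{2mm}
\STATE \textbf{Procedure} $\Get(k,i)$:
\STATE $\alpha\gets R_{\slot(k)}[i]$.
\STATE Call $\Add(k)$, then set $\beta\gets R_{\slot(k)}[i]$.
\STATE Call $\Add(k)$ another $p-1$ times.
\STATE \textbf{Return} $\beta-\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness]\label{lem:correct}
Let $k\in[S]$, $j=\slot(k)$ and $o=k-j$. For all initial contents of the registers:
\begin{enumerate}
\item[(a)] $\Add(k)$ terminates. Its net effect is to add $y_{o+i}$ to $R_i$ for each $i\le j$ and to leave $R_{j+1},\dots,R_g$ unchanged.
\item[(b)] $\Get(k,i)$ terminates, returns $y_k[i]$, and restores all registers.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $k$, statement (a) implies (b). The first call to $\Add(k)$ changes $R_j[i]$ by $y_k[i]$, and $p$ calls together have no net effect in characteristic $p$.

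We prove (a) by induction, assuming both statements for all earlier stages. Let $\tau_1,\dots,\tau_g$ be the register contents on entry. If $j>1$, then stage $k-1$ is in the same block and has slot $j-1$. So each execution of Line~\ref{line:rec} adds $y_{o+i}$ to $R_i$ for every $i<j$, and has no other net effect. The calls to $\Get$ in Line~\ref{line:eval} concern stages at most $o<k$, so they return correct values and restore all registers. Line~\ref{line:sub} changes only $R_j$.

It follows that whenever the evaluation in iteration $\lambda$ reads a register $R_i$ with $i<j$, that register holds $\tau_i+\lambda y_{o+i}$. The total change to $R_j$ is therefore
\[
-\sum_{\lambda=1}^{p-1}G_k\Big(y_1,\dots,y_o,\ \lambda^{-1}(\tau_1+\lambda y_{o+1}),\dots,\lambda^{-1}(\tau_{j-1}+\lambda y_{k-1})\Big).
\]
Apply Lemma~\ref{lem:line} to $G_k$ with its first $o$ stages fixed to $y_1,\dots,y_o$. The change equals $G_k(y_1,\dots,y_{k-1})=y_k$. This includes the case $j=1$, where the restricted map is constant, and hence the base case $k=1$.

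Finally, each $R_i$ with $i<j$ has changed by $(p+1)y_{o+i}=y_{o+i}$, and each $R_i$ with $i>j$ is unchanged.
\end{proof}

\begin{lemma}[Space]\label{lem:space}
A call to $\Get$ uses $O(S+ghD)$ words, including the registers.
\end{lemma}
\begin{proof}
The registers take $O(ghD)$ words. Consider the call stack at any moment. The stage indices of its $\Add$ frames strictly decrease with depth, so there are at most $S$ of them. Since $\Get$ calls only $\Add$, there are at most $S+1$ frames of $\Get$. Each of these holds $k,i,\alpha,\beta$ and a counter below $p$, which is $O(1)$ words.

Call an $\Add$ frame \emph{heavy} if it is executing Line~\ref{line:eval} or Line~\ref{line:sub}, and \emph{light} otherwise. A light frame holds only $k,j,o,\lambda$ and a return address, which is $O(1)$ words. A heavy frame holds $O(hD)$ words by Lemma~\ref{lem:poly}(iii).

A heavy frame calls $\Get$ only on stages of earlier blocks. Hence every deeper $\Add$ frame belongs to an earlier block. The heavy frames thus lie in distinct blocks, and there are at most $g$ of them. The stack takes $O(S+ghD)$ words in total.
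\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
Let $h=\lceil(M/D^2)^{1/3}\rceil+\lceil\log r\rceil$. Then
\begin{align}\label{eq:balance}
\frac Mh\le(MD)^{2/3},\qquad D\sqrt{Mh}=O\Big((MD)^{2/3}+D\sqrt{M\log r}\Big).
\end{align}
If $h>M$, store all records, which takes $O(MD)=O(D\sqrt{Mh})$ words. Otherwise, set the registers to zero and print $\Get(k,i)$ for all $k$ and $i$ in order, omitting the padding. The output is correct by Lemma~\ref{lem:correct}. Since $S\le2M/h$ and $g\le2\sqrt S$, Lemma~\ref{lem:space} bounds the space by $O(M/h+D\sqrt{Mh})$ words. In both cases~\eqref{eq:balance} gives the claim.
\end{proof}

\begin{remark}
The algorithm halts and $\log|\pi|\le\omega$, so if it uses $s$ bits it runs in time $2^{O(s)}$. We claim no better time bound.
\end{remark}

\subsection{From generators to Transformers}
\begin{proof}[Proof of Theorem~\ref{thm:transformer}]
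If $n<Ld$, store the generated tokens and apply Lemma~\ref{lem:nexttoken}. This takes $O(Ld)$ words. Now suppose that $n\ge Ld$.

Let each record consist of $Ld$ consecutive generated tokens, with the last record padded by zeros. There are $M=\lceil n/(Ld)\rceil\le2n/(Ld)$ records. To compute one, apply Lemma~\ref{lem:nexttoken} to its tokens in turn. Prompt tokens are read from $\pi$, tokens of the current record are kept in the workspace, and all other tokens are looked up in earlier records. This takes $O(Ldw)$ bits and fewer than $r=Ld(CN)^L+1$ lookups. Since $Ld\le N$, we have $\log r=O(L\log N)$.

Take $\omega=C'Lw$ for a sufficiently large constant $C'$. Then we have an $(M,D,r)$-generator with $D=O(d)$ and word size $\omega$. By Theorem~\ref{thm:generator}, its records can be printed using
\[
O(Lw)\cdot\Bigg(\Big(\frac nL\Big)^{2/3}+d\sqrt{\frac n{Ld}\cdot L\log N}\Bigg)
=O(w)\cdot\Big(L^{1/3}n^{2/3}+L\sqrt{nd\log N}\Big)
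\]
bits. We unpack each record into tokens as it is printed.
\end{proof}

Some architectures feed hidden states back as inputs, or let a low layer attend to high layers of earlier positions. Lemma~\ref{lem:nexttoken} does not cover them, but Theorem~\ref{thm:generator} does.

\begin{corollary}\label{cor:latent}
Suppose that a model creates $M\ge2$ cached vectors of $d$ words each, where $M,d,|\pi|\le2^w$. Suppose that each vector is computed in $O(d)$ words with $\operatorname{poly}(M)$ lookups of earlier vectors. Then all the vectors can be printed in $O((Md)^{2/3}+d\sqrt{M\log M})$ words.
\end{corollary}
\begin{proof}
Take the cached vectors as the records, with $D=O(d)$, $r=\operatorname{poly}(M)$ and $\omega=O(w)$.
\end{proof}

\section{When is linear space needed? The case of outside information}\label{sec:outside}
Theorem~\ref{thm:transformer} is consistent with the lower bound of \citet{haris}, because their stream comes from outside and cannot be reread. A conversation has both kinds of content. User messages, tool results and fresh random coins arrive from outside, and the model computes the rest. Only the first kind has to be stored in full.

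\begin{corollary}\label{cor:online}
Consider a conversation of $N$ tokens in which everything that arrives from outside is seen once, and can be logged with its positions in $E\le2^w$ bits. The model's tokens can be produced exactly and online using $O(E)$ bits plus the space in~\eqref{eq:main} with $n=N$.
\end{corollary}
\begin{proof}
Keep the log and treat it as part of $\pi$. Modify $\operatorname{Dec}$ to read its coins from the log, and to return the logged token at positions filled from outside. The first $i$ tokens depend only on entries received by time $i$. When token $i$ is due, run Theorem~\ref{thm:transformer} up to position $i$ and print only the last token.
\end{proof}

The \textsc{Index} argument shows that outside tokens must be paid for in the worst case. A standard argument shows the same for fresh coins.

\begin{lemma}\label{lem:coins}
Suppose that a sampler with at most $2^s$ memory states, using coins that it cannot reread, prints $2k$ bits from left to right. If its output is within total variation distance $1/2$ of $(z,z)$ for uniform $z\in\{0,1\}^k$, then $s\ge k-2$.
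\end{lemma}
\begin{proof}
See Appendix~\ref{appx:coins}.
\end{proof}

A single attention head with positional keys can copy $k$ sampled bits, by the softmax spike used by \citet{haris}. So the seed in Theorem~\ref{thm:transformer} cannot be replaced by unlimited read-once randomness.

\section{Lower Bounds for Chain of Thought and Random-Access Time}\label{sec:lower}
\subsection{Simulating random-access machines}
A word RAM has a fixed program, a constant number of $w$-bit registers, and $2^w$ memory cells of $w$ bits. The cells initially hold the input followed by zeros. The instructions are loads, stores, branches, and register operations computable in $O(w)$ space, such as arithmetic, shifts and Boolean operations. The answer is left in a register. As usual, $w=\Omega(\log(T+|\pi|))$, where $T$ bounds the running time. The simulator is given $w$, $t$ and $T$.

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
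We may assume that $t\le T$. Let record $x_i$ contain the address and value of the $i$-th store, together with the registers and program counter just after it. If the machine halts before its $i$-th store, $x_i$ contains the halting state and no store. Thus $x_{t+1}$ contains the answer.

To compute $x_i$, take the registers and program counter from $x_{i-1}$, or use their initial values if $i=1$. Run the program until it stores or halts. Serve each load by scanning $x_{i-1},\dots,x_1$ for the latest store to the requested address. If there is none, use the initial contents of the cell, which are determined by $\pi$.

This takes $O(1)$ words and at most $Tt+1$ lookups. We therefore have a generator with $M=t+1$, $D=O(1)$, $\log r=O(\log T)$ and $\omega=O(w)$. Theorem~\ref{thm:generator} gives $O(t^{2/3}+\sqrt{t\log T})$ words, which is $O(t^{2/3})$ when $T=t$.
\end{proof}

\subsection{Superlinear lower bounds}
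\begin{definition}
An instance of \textsc{In-Place Acceptance} is a binary string $\langle Q\rangle y$, where $\langle Q\rangle$ is a prefix-free encoding of a deterministic one-tape Turing machine with tape alphabet $\{0,1\}$. The answer is yes if $Q$ accepts $y$ without leaving the cells that initially hold $y$.
\end{definition}

Direct simulation with a step counter solves this problem in linear space. A Transformer \emph{solves it within $n$ tokens} at length $m$ if, on every prompt of $m$ bits, a token \texttt{yes} or \texttt{no} appears among the first $n$ generated tokens and the first such token is correct. We use the diagonal argument of the space hierarchy theorem \citep{shl}, with the weights placed inside the instance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $\theta$ describe a Transformer that solves the problem within $n$ tokens at length $m$, and put
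\[
\Phi=w\Big(L^{1/3}n^{2/3}+L\sqrt{nd\log N}+Ld\Big).
\]

We define a fixed one-tape binary machine $Q^*$. Its input $y$ is a self-delimiting code for a tuple $(\langle Q\rangle,\theta,n,m)$, followed by enough zeros to make $|\langle Q\rangle y|=m$. It runs the algorithm of Theorem~\ref{thm:transformer} for $\theta$ on the prompt $\langle Q\rangle y$, and inspects the tokens as they are produced. It rejects if the first answer token is \texttt{yes}, and accepts otherwise.

The machine preserves the code and uses the zero cells as workspace. Any bit of the prompt can be recovered from the code in $O(\log m)$ space, so overwriting the zeros does no harm. One binary tape simulates a fixed number of tapes with a constant-factor loss in space. Since $\log n\le w\le\Phi$, there is a constant $C_0$ such that $Q^*$ uses at most
\[
C_0\big(|\langle Q\rangle|+|\theta|+\log m+\Phi\big)
\]
cells, including those of the code.

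Now take $Q=Q^*$ and suppose that $\Phi\le m/(2C_0)$. Since $|\theta|=o(m)$, the bound above is less than $m-|\langle Q^*\rangle|$ for large $m$. So the input $y$ exists, and $Q^*$ halts on it without leaving its cells. The instance $\langle Q^*\rangle y$ has length $m$, and its answer is yes exactly when the Transformer does not answer \texttt{yes}. This is a contradiction.

Hence $\Phi=\Omega(m)$. Using $L,w\le\operatorname{polylog} m$, $\log N\le w$ and $d\le\sqrt m$, we get
\[
n^{2/3}+n^{1/2}m^{1/4}+m^{1/2}\ge m/\operatorname{polylog} m,
\]
and therefore $n\ge m^{3/2}/\operatorname{polylog} m$.

For (b), let $t$ be the worst-case running time at length $m$. We may assume that $t\le m^2$. Repeat the argument with the tuple $(\langle Q\rangle,w,t,m)$, letting $Q^*$ simulate the given RAM program by Theorem~\ref{thm:ram}. Now $\Phi=w\,t^{2/3}$, and the conclusion $\Phi=\Omega(m)$ gives $t=\Omega((m/\log m)^{3/2})$.
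\end{proof}

\section{Conclusion}
Linear memory is needed for information that enters a Transformer from outside, but not for the text that it computes itself. The same argument compresses every random-access computation by a polynomial factor. Three questions remain open.
\begin{enumerate}
\item Can the exponent $2/3$ be lowered to $1/2$? We have no matching lower bound. An exponent below $1/2$ for generators would improve the theorem of \citet{williams}.
\item Is any polynomial saving in space possible for generation in polynomial time?
\item Lemma~\ref{lem:coins} concerns a sampler that prints its whole chain of thought. Can the final answer alone be sampled in sublinear space when every token uses fresh randomness?
\end{enumerate}

\appendix

\section{Programs as Generators}\label{appx:programs}
Consider a fixed program that computes $x_t$ in $O(D\omega)$ bits with fewer than $r$ lookups. A snapshot consists of its work tapes, control state and head positions. Since $|\pi|\le2^\omega$, a snapshot fits in $D'=O(D)$ words. Pad the records to $D'$ words, increase $\omega$ by a constant if needed so that $D'\le2^\omega$, and reserve the state $0$ to mean ``not yet started.''

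The map $\addr(t,c)$ returns the index that $c$ is requesting if this index is less than $t$, and returns $0$ in all other cases. The map $\nxt(t,c,a)$ starts the program on $t$ if $c=0$, and otherwise supplies $a$ as the result of the pending lookup. It then runs the program until its next lookup or until it halts, and returns the snapshot. Halted snapshots are left unchanged. The map $\out$ extracts the result from a halted snapshot and returns $0$ on other states.

To make $\nxt$ total, let it return $0$ if $c$ is malformed, if the space bound is exceeded, or if the run is longer than the number of possible snapshots. The last test needs a counter of $O(D\omega)$ bits. None of these events occurs on the true records. So $r$ applications of~\eqref{eq:step} reach the halted snapshot that contains $x_t$, and all three maps use $O(D)$ words.

\section{Proof of Lemma \ref{lem:line}}\label{appx:line}
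For $0\le j<p-1$ we have $\sum_{\mu\in\F_p}\mu^j=0$. For $j=0$ the sum is $p=0$. For $j>0$, multiplying $\mu$ by a generator $\gamma$ of $\F_p^*$ permutes the terms and multiplies the sum by $\gamma^j\ne1$, so the sum vanishes.

Each coordinate of $\mu\mapsto G(y+\mu\tau)$ is a polynomial of degree less than $p-1$. Hence $\sum_{\mu\in\F_p}G(y+\mu\tau)=0$. Separating the term $\mu=0$ and writing $\mu=\lambda^{-1}$ in the others proves the lemma. \qed

\section{Proof of Lemma \ref{lem:coins}}\label{appx:coins}
Let $\sigma$ be the state just after the $k$-th bit is printed. Given $\sigma$, the two halves of the output are independent. Call their distributions $a_\sigma$ and $b_\sigma$. The probability of printing $(z,z)$ is $P(z)=\sum_\sigma\Pr[\sigma]\,a_\sigma(z)b_\sigma(z)$. The assumption on total variation distance gives
\[
\frac12\le\sum_z\min\{P(z),2^{-k}\}\le2^{-k/2}\sum_z\sqrt{P(z)}
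\le2^{-k/2}\sum_\sigma\sqrt{\Pr[\sigma]}\sum_z\sqrt{a_\sigma(z)b_\sigma(z)}\le2^{(s-k)/2}.
\]
The last step applies the Cauchy--Schwarz inequality to each sum. Therefore $s\ge k-2$. \qed

\end{document}
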